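# Recovering the hidden tree factorization of a probability distribution from pairwise covariances

Claude

*Autonomous unpublished manuscript*

**Résumé**

*Nous montrons qu'après une légère repondération aléatoire, les covariances deux à deux d'une loi discrète quelconque contrôlent le rang de la table jointe de toute bipartition des variables. Si la loi admet une factorisation en arbre de largeur $r$, on en calcule une de largeur $r^{O(r)}$ en temps $r^{O(r)}\,\mathrm{poly}(n)$, sans connaître l'arbre. Obtenir une largeur $r^{O(1)}$ est W[1]-difficile.*

**Mots Clefs**

Factorisation de loi de probabilité, arbres latents, complexité paramétrée.

**Abstract**

*The rank of the joint table between a set of variables and its complement equals one when the two are independent, and is at most $r$ when a hidden variable with $r$ states separates them. We prove that pairwise statistics control this rank in every discrete distribution. If the cross-covariance matrix of the two sides has rank $k$ after a slight random reweighting, then the joint table has rank between $k+1$ and $4^{k(k+1)}$, whatever the number $n$ of variables. As a consequence, learning a tree factorization is fixed-parameter tractable, with no Composition, positivity or full-rank assumption. If some unknown tree has width $r$, then $O(n^2)$ exact reweighted pairwise marginals yield a tree of width $r^{O(r)}$ in time $2^{O(r)}\mathrm{poly}(n)$. Evaluation queries then recover the whole distribution in time $r^{O(r)}\mathrm{poly}(n)$. A superpolynomial loss in width is necessary for such running times, since reaching width $r^C$ is W[1]-hard for every constant $C$.*

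**Keywords**

Probability distribution factorization, latent trees, sum-product networks, parameterized complexity.

## 1 Introduction

Many tractable models of a joint distribution rest on a single operation. The variables are cut into two parts $\mathbf X$ and $\mathbf Y$, and $p$ is written as a short sum of products,

$$p(\mathbf x,\mathbf y)=\sum_{h=1}^{r}\Phi_h(\mathbf x)\,\Psi_h(\mathbf y).$$

When $r=1$ the two parts are *disjoint factors*. Gasse and Aussem [11] showed that the irreducible disjoint factors (IDFs) of any distribution can be found with $O(n^2)$ pairwise conditional independence tests. They also showed that marginal tests suffice under the Composition property. One of their motivations was to learn the structure of sum-product networks [12]. Such networks, like hidden Markov models and latent trees, also use cuts with $r>1$, nested inside one another.

Our aim is to find these cuts for an arbitrary distribution, at a cost whose exponent in $n$ does not depend on $r$. There are two obstacles. Pairwise marginals can miss a dependence entirely, as they do for a parity constraint. Moreover, the number of terms needed at a cut is not submodular, even after rescaling, so the usual decomposition algorithms do not apply.

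We remove both obstacles by giving each value of each variable a random weight close to one. Our main result, Theorem 2, states that the covariance matrix of the reweighted distribution bounds the number of terms needed at every cut, from above and from below, independently of $n$. The cut ranks of a covariance matrix are submodular, and efficient procedures follow.

Section 2 sets up the definitions and Section 3 states the main theorem. Section 4 derives the procedures and a hardness result that limits them. Section 5 discusses earlier work and open questions. The proofs are in the Appendix.

## 2 Basic concepts

Throughout, $p$ is a distribution over $\mathbf V=\{V_1,\dots,V_n\}$, where each variable takes values in $\{0,\dots,d-1\}$ and $n,d\ge2$. Zero probabilities are allowed. Bold capitals are sets of variables, and bold lower-case letters are their values.

### 2.1 Tree factorization

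**Def. 1.** *The* rank *$\rho(\mathbf X)$ of a set $\mathbf X\subseteq\mathbf V$ is the rank of the matrix $p(\mathbf x,\mathbf y)$, whose rows are the values of $\mathbf X$ and whose columns are the values of $\mathbf Y=\mathbf V\setminus\mathbf X$.*

Thus $\rho(\mathbf X)=1$ iff $\mathbf X$ is a disjoint factor. If $\mathbf X\perp\!\!\!\perp\mathbf Y\mid H$ for a hidden variable $H$ with $r$ states, then $\rho(\mathbf X)\le r$.

**Def. 2.** *A* tree over $\mathbf V$ *is a rooted binary tree whose leaves are the variables. A* cluster *is the set of leaves below a node. The* width *of the tree is the largest rank of a cluster, and the width of $p$ is the least width of a tree over $\mathbf V$.*

Hidden Markov models and latent tree models with $r$ hidden states have width at most $r$, whatever their transition matrices.

A *tree network of width $w$* attaches at most $w$ real functions of $\mathbf x$ to each cluster $\mathbf X$ of a tree. At an internal node, each function is a weighted sum of products of one function from each child. The root carries $p$. This is a sum-product network with $O(nw^3+ndw)$ real parameters, and it computes any marginal probability in one pass.

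### 2.2 Tilted covariances

Let $\lambda=(\lambda_{i,a})$, for $1\le i\le n$ and $1\le a<d$, be positive weights, and set $\lambda_{i,0}=1$. Define

$$f(\lambda)=\sum_{\mathbf v}p(\mathbf v)\prod_{i}\lambda_{i,v_i},\qquad p_\lambda(\mathbf v)=\frac{p(\mathbf v)\prod_i\lambda_{i,v_i}}{f(\lambda)} .$$

The polynomial $f$ is the *network polynomial* [9], and $p_\lambda$ is a *tilt* of $p$. Let $\Sigma_\lambda$ be the covariance matrix under $p_\lambda$ of the indicators $\mathbb 1[V_i=a]$, $a\ge1$. It depends only on the pairwise marginals of $p_\lambda$.

**Def. 3.** *Let $\kappa_\lambda(\mathbf X)$ be the rank of the block of $\Sigma_\lambda$ with rows in $\mathbf X$ and columns in $\mathbf V\setminus\mathbf X$. The* covariance rank *of $\mathbf X$ is $\kappa(\mathbf X)=\max_\lambda\kappa_\lambda(\mathbf X)$. The weights $\lambda$ are* generic *if $\kappa_\lambda(\mathbf X)=\kappa(\mathbf X)$ for every $\mathbf X$.*

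A *connectivity function* is an integer-valued set function $c$ such that $c(\emptyset)=0$, $c(\mathbf X)=c(\mathbf V\setminus\mathbf X)$, and

$$c(\mathbf X\cap\mathbf X')+c(\mathbf X\cup\mathbf X')\le c(\mathbf X)+c(\mathbf X')\quad\text{(submodularity)}.$$

We use the following result of Oum and Seymour [20], in the form given in [17, Theorem 5.3]. Suppose that some tree has $c\le k$ on all its clusters, singletons included. Then a tree with $c\le4k$ on all its clusters can be found with $2^{O(k)}\mathrm{poly}(n)$ steps and evaluations of $c$.

## 3 Problem analysis

### 3.1 Algebraic structure

Disjoint factors are closed under union and intersection [11]. At higher ranks, both operations can increase the rank at once. Failures of submodularity for ranks are familiar in quantum information [6].

**Ex. 1.** *Let $U,U'$ be independent and uniform over $D\ge2$ values, and toss a fair coin whose outcome is recorded in each of $V_1,\dots,V_4$. The variable $V_2$ also records $U$, and $V_3$ records $U'$. The pair $(U,U')$ is recorded in $V_1$ on heads and in $V_4$ on tails. Then $\{V_1,V_2\}$ and $\{V_1,V_3\}$ have rank $2D$, while their intersection and their union have rank $D^2+1$. Hence no strictly increasing function of $\rho$ is submodular.*

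The covariance rank has no such defect, and one random tilt reveals all its values.

**Lem. 1.** *For every $\lambda$, $\kappa_\lambda$ is a connectivity function. Let $N=4^nn^2d$, and draw the weights $\lambda_{i,a}$ independently and uniformly from $\{1+j/(nN):1\le j\le N\}$. Then $\lambda$ is generic with probability at least $1-2^{-n}$.*

With this choice the total weight $\prod_i\lambda_{i,v_i}$ of an observation lies between $1$ and $e$.

### 3.2 Pairwise characterization

**Ex. 2.** *Let $(V_1,V_2,V_3)$ be uniform over the binary vectors of even parity. The variables are pairwise independent, and Composition fails. Here $4f=1+\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3$, and the covariance of $V_1$ and $V_2$ under $p_\lambda$ is a positive multiple of $1-\lambda_3^2$. Any tilt of $V_3$ exposes the dependence.*

Our main theorem shows that a generic tilt always exposes a dependence, and also measures its rank.

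**Thm. 2.** *Let $p$ be any distribution, let $\mathbf X\subseteq\mathbf V$, and put $k=\kappa(\mathbf X)$. Then*

$$k+1\ \le\ \rho(\mathbf X)\ \le\ 4^{k(k+1)}.$$

*If $k\le1$, then $\rho(\mathbf X)=k+1$. If $k\ge1$ and $p$ has width at most $r$, then also $\rho(\mathbf X)\le(12k^2r^4)^k$.*

The lower bound is elementary. The upper bounds say that a matrix with at most $n^2d^2$ entries limits the rank of an exponentially large table. They involve neither $n$ nor $d$. In the last bound, $\mathbf X$ need not be a cluster of the tree of width $r$. An exponential gap between $\kappa$ and $\rho$ does occur.

**Ex. 3.** *Let $\mathbf X$ consist of $k$ binary variables and let $\mathbf Y$ be a copy of $\mathbf X$. If $\mathbf X$ is uniform over the vectors with at most one nonzero entry, then $\kappa(\mathbf X)=k$ and $\rho(\mathbf X)=k+1$. If $\mathbf X$ is uniform over $\{0,1\}^k$, then $\kappa(\mathbf X)=k$ and $\rho(\mathbf X)=2^k$.*

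The proof of the upper bounds is geometric. The cross-covariances define a closed 2-form on the space of weights. Integrating its kernel gives a product of two manifolds, each of codimension $k$, on which $f$ factorizes. A large space of multi-affine polynomials must therefore vanish on one of these manifolds. A shattering argument turns this into an induction on $k$.

### 3.3 IDFs and hidden variables

**Cor. 3.** *Let $p$ be any distribution and let $\lambda$ be generic.*

*i) The IDFs of $p$ are the connected components of the graph that joins $V_i$ and $V_j$ when they are marginally dependent under $p_\lambda$.*

*ii) Some binary hidden variable makes $\mathbf X$ and $\mathbf V\setminus\mathbf X$ conditionally independent iff $\kappa_\lambda(\mathbf X)\le1$.*

*iii) Given disjoint sets $\mathbf A,\mathbf B$, let $r$ be the least rank of a set $\mathbf X$ with $\mathbf A\subseteq\mathbf X\subseteq\mathbf V\setminus\mathbf B$. Such a set of rank at most $4^{r(r-1)}$ can be computed from $\Sigma_\lambda$ in polynomial time.*

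Item i) is the marginal procedure of [11, Theorem 7], with a tilt in place of the Composition assumption.

## 4 General procedures

We assume that the probabilities are rational and that queries are answered exactly. Below, "poly" is a polynomial in $n$, $d$ and the bit length of the answers. Its degree is an absolute constant.

### 4.1 From pairwise marginals

**Thm. 4.** *Suppose that $p$ has width at most $r$, where $r\ge2$, and consider the following procedure:*

1. *Draw $\lambda$ as in Lemma 1.*
2. *For all $i<j$, obtain the table $p_\lambda(v_i,v_j)$ and compute the corresponding block of $\Sigma_\lambda$.*
3. *Run the Oum–Seymour algorithm on $\kappa_\lambda$ with $k=r-1$, and return its tree.*

*It runs in time $2^{O(r)}\mathrm{poly}$. With probability at least $1-2^{-n}$, the tree has width at most $(3r)^{24r}$.*

The $\binom n2$ queries have empty conditioning sets. They depend neither on one another nor on $r$, so they can all be made in parallel.

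### 4.2 From the network polynomial

The value $f(\lambda)$ is the likelihood of soft evidence $\lambda$. It can be computed efficiently from any sum-product network, whatever its structure, and from any explicit list of probabilities.

**Thm. 5.** *Suppose that $p$ has width at most $r$, where $r\ge2$. A randomized procedure makes $O(n^2d^2)+r^{O(r)}nd$ evaluations of $f$ and runs in time $r^{O(r)}\mathrm{poly}$. With probability at least $1-2^{1-n}$, it returns a tree network of width at most $(3r)^{24r}$ that represents $p$ exactly.*

For fixed $r$ and $d$ the network has size $O(n)$. The running time remains polynomial up to $r=O(\log n/\log\log n)$.

### 4.3 The loss in width

For connectivity functions, an optimal tree can be found in fixed-parameter time [17]. For $\rho$, even a polynomial approximation is out of reach in such time.

**Thm. 6.** *Fix an integer $C\ge1$. Given $r$ and the list of nonzero probabilities of $p$, it is W[1]-hard, with parameter $r$, to distinguish width at most $r$ from width greater than $r^C$. Hence, unless $\mathrm{W[1]}=\mathrm{FPT}$, no procedure with running time $F(r)\cdot(\text{input size})^{O(1)}$, for a computable $F$, finds a tree of width at most $r^C$ whenever one of width at most $r$ exists.*

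The same conclusion holds for randomized procedures, under the randomized form of the hypothesis.

## 5 Discussion

We have shown that the ranks of an arbitrary discrete distribution agree, up to a function that does not depend on $n$, with the cut ranks of one covariance matrix. Other results on connectivity functions can now be applied to distributions. For instance, the encoding of all small cuts by Oum and Sokołowski [21], applied to $\kappa$, describes a family that contains every set of rank at most $r$ and only sets of rank at most $4^{r(r-1)}$.

Spectral procedures for latent trees, such as [2, 15], assume transition matrices of full rank. The procedures of [16, 18] learn degenerate hidden Markov models from queries, but are given the order of the variables. Ballani and Grasedyck [3] build a tree from ranks without a recovery guarantee. Cohen [8] studies the number of copies needed to learn the tree of a quantum state.

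The closest algorithmic work we know is that of Bhargava, Dutta, Ghosh and Tengse [5], on finding a variable order of small width for a polynomial. They prove NP-hardness, and give an exponential algorithm for all inputs and faster ones for generic inputs. In our results only the tilt is generic, and the input is arbitrary. To our knowledge, no procedure with running time $F(r)\,\mathrm{poly}(n)$ was known to achieve a width bounded in terms of $r$. Our proofs use nonnegativity of $p$ only to ensure $f(\lambda)\ne0$ and in Corollary 3 ii). Theorem 5 therefore extends to multilinear polynomials given by a black box.

Several ingredients have precedents. Reweighting data to expose parity-like dependences is the *skewing* of Page and Ray [22]. The case $k=0$ of Theorem 2 is essentially the commutator test of Shpilka and Volkovich [23]. Abelson [1] used the rank of a mixed Hessian as a lower bound on communication, which corresponds to the easy inequality of Theorem 2. Lemma 8 is a form of the cone-closed basis theorem of Forbes, Ghosh and Saxena [10]. Recovering parameters on a known tree follows the learning of multiplicity automata [4]. The new results are the upper bounds of Theorem 2, their algorithmic consequences, and Theorem 6.

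Two limitations should be noted. First, as in [11], the queries are exact. The weighted empirical covariance of ordinary samples converges to $\Sigma_\lambda$, but its relevant singular values may be exponentially small, and we claim no finite-sample bound. Learning these models from samples alone is at least as hard as learning noisy parities [19]. Second, the network of Theorem 5 may have negative weights.

Two quantitative questions remain open. We know no example with $\rho(\mathbf X)>2^{\kappa(\mathbf X)}$. We also do not know where the best width attainable in fixed-parameter time lies between the bounds of Theorems 4 and 6.

## A Proofs

We first translate the problem into algebra. A polynomial is *multi-affine* if it has degree at most one in each coordinate. A property holds at a *generic* point if it holds outside the zero set of some nonzero polynomial. For $z\in\mathbb R^I$ and $P\subseteq I$, the *slice* $z+\mathbb R^P$ is the set of points that agree with $z$ outside $P$.

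Let $f(\alpha,\beta)$ be any nonzero multi-affine polynomial on $\mathbb R^I\times\mathbb R^J$. Write $\operatorname{rk}f$ for the least number of terms in an expression

$$f(\alpha,\beta)=\sum_l g_l(\alpha)\,g'_l(\beta).\tag{1}$$

This is the rank of the matrix of coefficients of $f$. In a shortest expression, the $g_l$ form a basis of the span of the polynomials $f(\cdot,\beta)$, and the $g'_l$ form a basis of the span of the $f(\alpha,\cdot)$. With $i$ ranging over $I$ and $j$ over $J$, put

$$M=\big(\partial_i\partial_j\log|f|\big),\qquad \widehat M=\begin{pmatrix}f&\partial_jf\\ \partial_if&\partial_i\partial_jf\end{pmatrix}.$$

Wherever $f\neq0$, the Schur complement of the entry $f$ in $\widehat M$ is $fM$, so $\operatorname{rank}\widehat M=1+\operatorname{rank}M$. Let $k(f)$ be the rank of $M$ over the field of rational functions. Then $\widehat M$ has rank at most $k(f)+1$ at every point. In particular, fixing some coordinates cannot increase $k(f)$, as long as the resulting polynomial is nonzero.

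The network polynomial is multi-affine. Given $\mathbf X$, let $\alpha$ collect the weights of the variables of $\mathbf X$, and let $\beta$ collect the others. The matrix of coefficients is $p(\mathbf x,\mathbf y)$ padded with zeros. Direct differentiation shows that the $(i,j)$ entry of the cross block of $\Sigma_\lambda$ is $\alpha_i\beta_jM_{ij}$. Therefore

$$\rho(\mathbf X)=\operatorname{rk}f,\qquad \kappa_\lambda(\mathbf X)=\operatorname{rank}\widehat M(\lambda)-1,\qquad\kappa(\mathbf X)=k(f).\tag{2}$$

*Proof of Lemma 1.* Clearly $\kappa_\lambda(\emptyset)=0$, and $\kappa_\lambda$ is symmetric because $\Sigma_\lambda$ is. Submodularity follows from the standard inequality between ranks of submatrices (see [20]),

$$\operatorname{rank}\Sigma[R\cap R',S\cup S']+\operatorname{rank}\Sigma[R\cup R',S\cap S']\le\operatorname{rank}\Sigma[R,S]+\operatorname{rank}\Sigma[R',S'].$$

For each $\mathbf X$, some minor of $\widehat M$ of order $\kappa(\mathbf X)+1\le nd$ is a nonzero polynomial. Its degree is at most $n^2d$. By the Schwartz–Zippel lemma it vanishes at $\lambda$ with probability at most $n^2d/N=4^{-n}$. A union bound over the $2^n$ sets ends the proof. □

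Theorem 2 rests on three lemmas. The first one reduces the number of coordinates.

**Lem. 7.** *Let $\Phi$ be a nonzero multi-affine map from $\mathbb R^J$ to a finite-dimensional vector space. Let $s+1$ be the largest dimension of $\operatorname{span}\{\Phi(z),\partial_j\Phi(z):j\in J\}$ over all points $z$. Then there is a slice $z+\mathbb R^B$, with $|B|=s$, on which the values of $\Phi$ span the same space as all its values. This space has dimension at most $2^s$.*

*Proof of Lemma 7.* Choose $z$ attaining the maximum, with $\Phi(z)\ne0$. Choose $B$ of size $s$ such that $\Phi(z)$ and the $\partial_j\Phi(z)$, $j\in B$, are independent. Near $(1,z)$, the map $(t,z')\mapsto t\Phi(z')$ has constant rank $s+1$. Its restriction to $\mathbb R\times(z+\mathbb R^B)$ has the same rank.

By the constant rank theorem, $\Phi(z')$ is a multiple of a value of $\Phi$ on the slice, for every $z'$ close to $z$. A linear form that vanishes on the values on the slice thus vanishes on $\Phi$ near $z$. Since $\Phi$ is polynomial, it vanishes on all values of $\Phi$. Finally, a multi-affine map in $s$ coordinates has $2^s$ coefficients, and they span its values. □

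A vector space $K$ of multi-affine polynomials on $\mathbb R^I$ *shatters* $D\subseteq I$ if, for some $z$, every multi-affine polynomial on $z+\mathbb R^D$ is the restriction of a member of $K$. This is a full-rank condition, so it then holds for generic $z$. Subsets of shattered sets are shattered.

**Lem. 8.** *For generic $z$, the only member of $K$ that vanishes on $z+\mathbb R^D$ for every shattered set $D$ is zero.*

*Proof of Lemma 8.* Identify $I$ with $\{1,\dots,|I|\}$, and order its subsets $D$ by the value of $\sum_{i\in D}2^i$. Let $\varphi_D(z)\in K^*$ be the functional $q\mapsto(\prod_{i\in D}\partial_i)q(z)$. It depends polynomially on $z$, and by Taylor's formula these functionals span $K^*$. Call $D$ *selected* if $\varphi_D$ is not a combination of the earlier $\varphi_E$ with coefficients rational in $z$. For generic $z$, the selected functionals form a basis of $K^*$.

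Suppose that $\varphi_D=\sum_{E<D}c_E\varphi_E$ and that $i\notin D$. Differentiating in $z_i$, and using $\partial_i^2q=0$, gives

$$\varphi_{D\cup\{i\}}=\sum_{E<D}(\partial_ic_E)\,\varphi_E+\sum_{E<D,\ i\notin E}c_E\,\varphi_{E\cup\{i\}}.$$

All the sets on the right precede $D\cup\{i\}$, which is therefore not selected. It follows that subsets of selected sets are selected.

For a selected $D$ and generic $z$, the functionals $\varphi_E(z)$ with $E\subseteq D$ are thus independent. They are the Taylor coefficients of the restriction to $z+\mathbb R^D$, so $D$ is shattered. A polynomial that vanishes on all these slices is annihilated by a basis of $K^*$, and is zero. □

**Lem. 9.** *Every nonzero multi-affine $f$ satisfies $\operatorname{rk}f\le(3|I||J|)^{k(f)}$, where the right side is $1$ when $k(f)=0$.*

*Proof of Lemma 9.* Write $k=k(f)$. Bases and ranks of sets of rows of $M$ refer to the field of rational functions. A *pivot sequence* is a sequence $(i_1,j_1),\dots,(i_k,j_k)$ such that, for each $t\le k$, the minor of $M$ with rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ is not identically zero. Let $\pi(f)$ be the number of pivot sequences, so that $1\le\pi(f)\le(|I||J|)^k$. We prove by induction on $k$ that

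$$\operatorname{rk}f\le3^k\,\pi(f).$$

If $k=0$, the mixed derivatives of $\log|f|$ vanish. Then $f$ is the product of a function of $\alpha$ and a function of $\beta$ on some open box, hence everywhere, and $\operatorname{rk}f=1$. Assume now that $k\ge1$.

*Step 1: a product of manifolds on which $f$ factorizes.* Choose a nonempty open set $\Omega$ on which $f$ has no zero, and on which no minor of $M$ has a zero unless it is identically zero. The 2-form

$$\omega=\sum_{i,j}M_{ij}\,d\alpha_i\wedge d\beta_j=d\Big(\sum_j\partial_j\log|f|\;d\beta_j\Big)$$

is closed and has constant rank on $\Omega$. Its kernel consists of the vectors $(\xi,\eta)$ with $\xi^{\top}M=0$ and $M\eta=0$.

This kernel is involutive. Indeed, if two vector fields $u,v$ lie in it, Cartan's formula gives $\mathcal L_u\omega=0$. Hence $\iota_{[u,v]}\omega=\mathcal L_u\iota_v\omega-\iota_v\mathcal L_u\omega=0$.

Let $A$ index a basis of the rows of $M$, and let $B$ index a basis of its columns. Write $\alpha'$ and $\beta'$ for the coordinates outside $A$ and $B$. The kernel is described by equations

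$$d\alpha_A=R\,d\alpha',\qquad d\beta_B=R'\,d\beta',$$

where $R$ and $R'$ are smooth matrices on $\Omega$. By Frobenius' theorem these equations have a solution $(\alpha_A,\beta_B)$, defined for $(\alpha',\beta')$ in a small box, whose graph lies in $\Omega$. Their form shows that $\alpha_A$ depends only on $\alpha'$, and $\beta_B$ only on $\beta'$. The graph is therefore a product $\mathcal F\times\mathcal F'$, with $\mathcal F\subseteq\mathbb R^I$ and $\mathcal F'\subseteq\mathbb R^J$.

At each point of this product, the tangent space of $\mathcal F$ is the left kernel of $M$. So the mixed derivatives of $\log|f|$ along $\mathcal F\times\mathcal F'$ vanish. There, $f$ is the product of a function on $\mathcal F$ and a function on $\mathcal F'$.

*Step 2: a large space vanishing on one manifold.* Let $\rho=\operatorname{rk}f$. Write a shortest expression (1) as $f=\langle g(\alpha),g'(\beta)\rangle$, with $g$ and $g'$ valued in $\mathbb R^\rho$. Let $S$ and $S'$ be the spans of $g(\mathcal F)$ and $g'(\mathcal F')$. By Step 1 the inner product has rank one on $S\times S'$, so Sylvester's rank inequality gives $\dim S+\dim S'\le\rho+1$.

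The claim and the construction are symmetric in the two sides, so we may assume that $\dim S\le(\rho+1)/2$. Put

$$K=\{\langle g(\cdot),u\rangle:u\in S^{\perp}\}.$$

The members of $K$ vanish on $\mathcal F$ and lie in the span of the $f(\cdot,\beta)$. Since the $g_l$ are independent, $\dim K\ge(\rho-1)/2$.

*Step 3: $K$ shatters no row basis.* Let $A'$ index any basis of the rows of $M$. These rows form a basis at every point of $\Omega$. The tangent spaces of $\mathcal F$ therefore project isomorphically onto the coordinates outside $A'$. Hence $z+\mathbb R^{A'}$ meets $\mathcal F$ for all $z$ in some nonempty open set. On such a slice the members of $K$ have a common zero, so none restricts to the constant $1$. Thus $K$ does not shatter $A'$.

*Step 4: induction.* Call $P\subseteq I$ a *hyperplane* if it is a maximal set of rows of rank $k-1$. By Step 3, every shattered set lies in a hyperplane. Take $z$ generic, and let $f_P$ be the restriction of $f$ to $(z+\mathbb R^P)\times\mathbb R^J$. By Lemma 8, a member of $K$ is determined by its restrictions to the slices $z+\mathbb R^P$. On each slice these restrictions lie in a space of dimension $\operatorname{rk}f_P$. Therefore

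$$\dim K\le\sum_P\operatorname{rk}f_P .$$

Since $z$ is generic, $f_P\ne0$, and the nonzero minors of its matrix $M$ are exactly the nonzero minors of the original matrix with rows in $P$. In particular $k(f_P)=k-1$.

A pivot sequence of $f_P$ determines $P$, as the set of rows spanned by its $k-1$ rows. It also extends by one pair to a pivot sequence of $f$, because $M$ has rank $k$. Hence $\sum_P\pi(f_P)\le\pi(f)$. The induction hypothesis now gives

$$\rho\le1+2\dim K\le1+2\cdot3^{k-1}\pi(f)\le3^k\pi(f).\qquad\square$$

*Proof of Theorem 2.* We use (2). An expression (1) writes $\widehat M$ as a sum of $\operatorname{rk}f$ matrices of rank at most one. This gives $k+1\le\rho(\mathbf X)$. Lemma 9 settles the case $k=0$, so assume that $k\ge1$.

Let $\tau+1$ be the largest dimension, over all $\alpha$, of the span of the polynomials $f(\alpha,\cdot)$ and $\partial_if(\alpha,\cdot)$, $i\in I$. Define $\tau'$ in the same way with the two sides exchanged.

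Apply Lemma 7 to the map $\alpha\mapsto f(\alpha,\cdot)$. It lets us fix all but $\tau$ coordinates of $\alpha$ without changing $\operatorname{rk}f$. This operation cannot increase $\tau'$ or $k(f)$. We can then fix all but at most $\tau'$ coordinates of $\beta$ in the same way. Lemmas 7 and 9 give

$$\rho(\mathbf X)\le2^{\tau}\qquad\text{and}\qquad\rho(\mathbf X)\le(3\tau\tau')^k.\tag{3}$$

To bound $\tau$, fix a point $\alpha^0$ attaining the maximum in its definition, and consider

$$\Phi(\beta)=\big(f(\alpha^0,\beta),\ (\partial_if(\alpha^0,\beta))_{i\in I}\big).$$

The values of $\Phi$ span a space of dimension $\tau+1$. The vectors $\Phi$ and $\partial_j\Phi$ are the columns of $\widehat M(\alpha^0,\beta)$, whose rank is at most $k+1$. By Lemma 7, the values of $\Phi$ on some slice $z+\mathbb R^B$ with $|B|\le k$ already span this space. Hence $\tau\le2^k-1$, and by symmetry $\tau'\le2^k-1$.

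By (3), $\rho(\mathbf X)\le(3\cdot4^k)^k\le4^{k(k+1)}$. When $k=1$, the first inequality of (3) gives $\rho(\mathbf X)\le2$.

Finally, suppose that some tree has width at most $r$. Let $\mathbf C\subseteq\mathbf V\setminus\mathbf X$ be the set of variables that own a coordinate in $B$. As $\rho(\mathbf X)\ge2$ forces $\tau\ge1$, we have $1\le|\mathbf C|\le k$.

We claim that if a cluster $\mathbf E$ contains $c\ge1$ variables of $\mathbf C$, then $\mathbf E\setminus\mathbf C$ is a union of at most $2c-1$ differences of nested clusters. Let $\mathbf E'$ be the smallest cluster containing $\mathbf E\cap\mathbf C$, and take $\mathbf E\setminus\mathbf E'$ as one difference. If $c=1$ we are done. Otherwise both children of $\mathbf E'$ meet $\mathbf C$, and by induction they contribute at most $2c-2$ differences. Applied to the root, the claim covers $\mathbf X$ by at most $2k-1$ such differences $\mathbf Z$, all disjoint from $\mathbf C$.

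For disjoint sets we have $\rho(\mathbf Z_1\cup\mathbf Z_2)\le\rho(\mathbf Z_1)\rho(\mathbf Z_2)$, because the columns of the table of the union lie in the tensor product of the two column spaces. The complement of $\mathbf E\setminus\mathbf E'$ is $\mathbf E'\cup(\mathbf V\setminus\mathbf E)$. So each of our sets $\mathbf Z$ has rank at most $r^2$.

Write $f=\sum_{l\le r^2}g_l\,g'_l$, where $g_l$ involves only the weights of $\mathbf Z$, and $g'_l$ only the others. On the set $\{\alpha^0\}\times(z+\mathbb R^B)$ the weights of $\mathbf Z$ are constant. There, $f$ and its derivatives in the weights of $\mathbf Z$ are linear combinations of the $r^2$ functions $g'_l$. Summing over $\mathbf Z$, the coordinates of $\Phi$ restricted to the slice span a space of dimension at most $(2k-1)r^2$. That dimension is $\tau+1$.

Thus $\tau\le2kr^2$, and by symmetry $\tau'\le2kr^2$. By (3), $\rho(\mathbf X)\le(12k^2r^4)^k$. □

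*Proof of Corollary 3.* i) By Theorem 2, $\mathbf X$ is a disjoint factor iff $\kappa_\lambda(\mathbf X)=0$. Two variables are independent under $p_\lambda$ iff their block of $\Sigma_\lambda$ is zero. So the disjoint factors are exactly the sets that no edge leaves.

ii) By Theorem 2, $\kappa_\lambda(\mathbf X)\le1$ iff $\rho(\mathbf X)\le2$. A nonnegative matrix has rank at most two iff it is a sum of two nonnegative matrices of rank at most one [7]. Such a sum is a mixture of two product distributions.

iii) Minimize the submodular function $\kappa_\lambda$ over the sets between $\mathbf A$ and $\mathbf V\setminus\mathbf B$, which takes polynomial time [13]. The minimum is at most $r-1$ by the lower bound of Theorem 2. The upper bound then applies to the minimizer. □

*Proof of Theorem 4.* By Theorem 2, $\kappa_\lambda\le r-1$ on every cluster of a tree of width at most $r$. By Lemma 1 the Oum–Seymour algorithm applies, and it returns a tree with $\kappa_\lambda\le4r$ on every cluster. Each evaluation of $\kappa_\lambda$ is one Gaussian elimination. If $\lambda$ is generic, Theorem 2 bounds the rank of each cluster by $(192r^6)^{4r}\le(3r)^{24r}$. □

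*Proof of Theorem 5.* Since $f$ is multi-affine, its derivatives are exact finite differences. Each entry of $\Sigma_\lambda$ between distinct variables thus costs $O(1)$ evaluations. Theorem 4 gives a tree of width at most $w=(3r)^{24r}$, except with probability $2^{-n}$.

For each cluster $\mathbf X\ne\mathbf V$, draw points $\alpha^1,\dots,\alpha^w$ and $\beta^1,\dots,\beta^w$ with independent coordinates uniform in $\{1,\dots,2^{n+1}n^2w\}$. The matrix $(f(\alpha^a,\beta^b))_{a,b}$ has rank at most $\rho(\mathbf X)$. Its leading minor of order $\rho(\mathbf X)$ is a nonzero polynomial in the points, of degree at most $nw$. There are fewer than $2n$ clusters, so all these minors are nonzero except with probability $2^{-n}$.

In that case we learn $\rho(\mathbf X)$ and an invertible leading block $G$. The polynomials $f(\alpha^a,\cdot)$, $a\le\rho(\mathbf X)$, form a basis of the span of all the $f(\alpha,\cdot)$. Therefore

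$$f(\alpha,\beta)=\sum_a\phi^{\mathbf X}_a(\alpha)\,f(\alpha^a,\beta),\qquad\text{where }\ \phi^{\mathbf X}(\alpha)=\big(f(\alpha,\beta^b)\big)_b\;G^{-1}.$$

If $\mathbf X$ has children $\mathbf X_1$ and $\mathbf X_2$, applying this identity to each child gives

$$f(\alpha_1,\alpha_2,\beta)=\sum_{a,a'}\phi_a^{\mathbf X_1}(\alpha_1)\,\phi_{a'}^{\mathbf X_2}(\alpha_2)\,f(\alpha_1^a,\alpha_2^{a'},\beta).$$

Setting $\beta=\beta^b$ expresses $\phi^{\mathbf X}$ bilinearly in $\phi^{\mathbf X_1}$ and $\phi^{\mathbf X_2}$, at the cost of at most $w^3$ evaluations. At the root the same formula expresses $f$ itself. At a leaf, $\phi^{\mathbf X}$ is affine and is found with at most $dw$ evaluations.

Each $\phi_a^{\mathbf X}$ has one coefficient for each value $\mathbf x$. Reading these coefficients as functions of $\mathbf x$ gives the required network. The computation consists of linear algebra on matrices of size $\mathrm{poly}(w,d)$ at each node. □

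*Proof of Theorem 6.* We reduce from constraint satisfaction with $\ell$ integer-valued unknowns. Each constraint concerns two unknowns and is given by its list of allowed pairs. An instance is *$s$-list-satisfiable* if each unknown can be given a list of at most $s$ values so that every constraint has an allowed pair within the lists. For every fixed $s$, it is W[1]-hard, with parameter $\ell$, to distinguish satisfiable instances from those that are not $s$-list-satisfiable [14].

Take $t=4C+1$ and $s=2t$. We may assume that there are $m$ constraints, with $2\le m\le\ell^2$, and that each has an allowed pair. Put

$$D=8\ell(t+1)(2t)^tm^6,\qquad r=D^4.$$

*Construction.* Build a graph with a *centre* for each constraint $e$, and a *midpoint* for each pair $\{e,e'\}$ of distinct constraints. Join the centre of $e$ to each of its $m-1$ midpoints by a path, called a *leg*. Each leg of $e$ has one edge for each allowed pair of $e$, in the same order from the centre. An edge thus assigns a value to each of the two unknowns of $e$. The legs of $e$ form a connected set $\mathbf S_e$ of nodes, and any two such sets share a midpoint.

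A *configuration* consists of an unknown $u$, a set of $t$ edges that assign distinct values $a_1,\dots,a_t$ to $u$, and a symbol in $\{1,\dots,D\}$ on each of these edges. Its probability is proportional to

$$\prod_{i<j}(a_i-a_j)^2.\tag{4}$$

The random variables are the nodes. For each incident edge, a node records $u$ and the symbol if the edge is chosen, and a blank otherwise. This defines $p$, and distinct configurations give distinct joint values.

Since $t$ is fixed, the list of configurations can be written in fixed-parameter time. If there is no configuration, every unknown receives fewer than $t$ values from the edges. The instance is then $s$-list-satisfiable, and we answer directly.

*Satisfiable instances.* Suppose first that a set $\mathbf X$ cuts at most $m^2$ edges, and that these edges assign at most three different values to each unknown. A configuration then uses at most three cut edges. Group the configurations according to $u$, the chosen cut edges with their symbols, and the number of chosen edges inside $\mathbf X$. There are at most $\ell(t+1)(1+m^2D)^3$ groups.

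Within a group, the row of the table specifies the chosen edges inside $\mathbf X$, and the column specifies those outside. The entry is proportional to (4). This remains true when two values coincide, since both quantities are then zero. The polynomial (4) has degree less than $2t$ in each value, so the group contributes a matrix of rank at most $(2t)^t$. Hence

$$\rho(\mathbf X)\le\ell(t+1)(2t)^t(1+m^2D)^3\le r.$$

Now fix a solution, and call an edge *good* if its pair is the one that the solution uses. Each leg has exactly one good edge. Deleting the good edges leaves a path around each midpoint and a star of paths around each centre. List the nodes one component at a time. List a path from one end to the other. List a star from its centre, and then branch by branch outwards.

A prefix of this list cuts at most $m(m-1)$ good edges, at most $m-1$ edges at a single centre, which all carry the same pair, and at most one further edge. So it meets the two conditions above. Every singleton meets them too. The tree whose clusters are the prefixes and the singletons therefore has width at most $r$.

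*Instances that are not $2t$-list-satisfiable.* Consider any tree. Let $\mathbf E$ be a minimal cluster that contains some $\mathbf S_e$, and let $\mathbf E_1,\mathbf E_2$ be its children. Every $\mathbf S_{e'}$ meets $\mathbf E$, and by minimality it is contained in neither child. Being connected, it has an edge cut by $\mathbf E_1$ or by $\mathbf E_2$.

Choose one such edge for each constraint. The values that these edges assign form lists which satisfy every constraint. So some unknown $u$ receives more than $2t$ values. Hence one child $\mathbf E_i$ cuts $t$ edges that assign distinct values to $u$.

Consider the $D^t$ configurations that use $u$ and these edges. The two ends of an edge always record the same symbol, so these configurations give a diagonal submatrix of the table of $\mathbf E_i$, with positive diagonal. Thus $\rho(\mathbf E_i)\ge D^t>r^C$, which proves the hardness.

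Finally, the width of a given tree can be computed in polynomial time from the list of probabilities. A procedure as in the statement, stopped at its time bound, would therefore distinguish the two cases. □
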